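# A Linear Time (13/18 − ε) Approximation Algorithm for the Asymmetric Maximum TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymmetric maximum TSP asks for a heaviest tour in a complete directed graph with nonnegative edge weights.

For every fixed $\varepsilon>0$ we give a deterministic algorithm with guarantee $\frac{13}{18}-\varepsilon$ that runs in $O(n+m)$ time, where $n$ is the number of vertices and $m$ the number of edges of positive weight. The algorithm (1) exceeds Paluch's guarantee of $\frac7{10}$, although not the $\frac34$ announced in an earlier preprint of hers, and (2) replaces linear programs and exact matchings by a constant number of approximate matchings. If the two weights between any two vertices are equal or differ by a factor of at least 3, the guarantee rises to $\frac34-\varepsilon$.

## 1 Introduction

**Problem Formulation** An instance of Max TSP is a complete directed graph on $n$ vertices with weights $w\ge0$. The goal is a Hamiltonian cycle of largest weight, and we write $opt$ for that weight. The input lists the $m$ edges of positive weight. Weights are integers that fit in a machine word.

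**Motivation** An algorithm has guarantee $\rho$ if its tour always weighs at least $\rho\cdot opt$. Such an algorithm carries over to the following problems (see [13]).

1. *Maximal compression* [19]. Strings are to be merged so as to save as many symbols as possible. Running the algorithm on their overlap graph gives a $\rho$ approximation.
2. *Minimum asymmetric $\{1,2\}$-TSP.* Replacing the distances 2 by weights 0 gives a $2-\rho$ approximation.

Overlap graphs can be very large, so the running time matters as well as the guarantee.

**Previous Results** Fisher, Nemhauser and Wolsey [8] obtained the guarantee $1/2$. It was raised to $38/63$ by Kosaraju, Park and Stein [12], to $8/13$ by Bläser [4], to $5/8$ by Lewenstein and Sviridenko [13], and to $2/3$ by Kaplan, Lewenstein, Shafrir and Sviridenko [10]. Paluch, Elbassioni and van Zuylen [17] gave a simpler $2/3$ algorithm using half-edges.

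Paluch announced $3/4$ in a 2014 preprint [14]. Her later paper [16] gives $7/10$. It describes itself as a simpler and weaker version of [14], and notes that a fully detailed version of [14] would be significantly longer. All of these algorithms solve linear programs or exact weighted matching problems. On the negative side, exceeding $203/204$ is NP-hard [11].

For weights 0 and 1, Bläser [5] obtained $3/4$, and Paluch [15] obtained the same ratio combinatorially from maximum cardinality matchings. For symmetric weights, $3/4$ is due to Serdyukov [18] and $4/5$ to Dudycz, Marcinkowski, Paluch and Rybicki [7]. In the semi-streaming model, the symmetric problem has guarantees $7/12-\varepsilon$ [1] and $2/3-\varepsilon$ [2].

**Our results** For arbitrary nonnegative weights and $n\ge7/\varepsilon$, we obtain the guarantee $13/18-\varepsilon$ in time $O((n+m)\varepsilon^{-3}\log\varepsilon^{-1})$ (Theorem 1). In particular, a $0.72$ approximation can be computed in $O(n+m)$ time. This improves on [10, 13, 16, 17] in both ratio and running time. We do not reach the ratio announced in [14], and relative to that preprint the gain is in running time only.

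When opposite weights are equal or at least a factor 3 apart, two approximate matchings give $3/4-\varepsilon$ (Theorem 2). This covers symmetric weights and 0/1 weights. Both algorithms also work in the semi-streaming model with $\mathrm{poly}(1/\varepsilon)$ passes, provided that weights are polynomially bounded and opposite edges arrive together (Corollary 1).

We follow [12, 13] in adding a matching to a cycle cover and splitting the union into two collections of paths. From Paluch [15] we take the idea of a cover with half-edges that evades a given matching. Three ingredients are added here.

* A linear time path coloring that does not depend on the weights.
* A bound on the weight lost at the remaining 2-cycles, linear enough to be paid in advance inside the matching computation.
* A rule that shares this payment between the two directions of each vertex pair. It applies Blackwell's approachability argument [3], with gradient steps as in [20].

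## 2 Algorithm and Analysis

Fix $0<\varepsilon<1/2$ and put $\delta=1/\lceil7/\varepsilon\rceil$. We assume $n\ge7/\varepsilon$. For fixed $\varepsilon$, smaller instances can be solved exactly in constant time.

A *pair* is a set $P=\{u,v\}$ such that $(u,v)$ or $(v,u)$ has positive weight. Its *heavy* edge has weight $a_P$ and its *light* edge has weight $b_P\le a_P$, with ties broken arbitrarily. Put $\Delta_P=a_P-b_P$. We drop the subscript when the pair is clear. A *matching* in the input is a set of disjoint pairs. If $f$ is a function on pairs and $F$ is a set of edges, $f(F)$ is the sum of $f$ over the pairs of these edges.

A *path collection* is a set of edges forming vertex-disjoint directed paths. It can be patched into a tour without losing weight. In particular,

$$a(M)\le opt\quad\text{for every matching }M. \tag{1}$$

For the analysis, let $T$ be an optimal tour with its lightest edge and all its zero edges removed. Then $w(T)\ge(1-\delta)opt$. The pairs of $T$ split into two matchings, so $a(T)\le2\,opt$.

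An *approximate matching* is one of weight at least $1-\delta$ times the maximum. Duan and Pettie [6] compute one deterministically in any undirected graph with $N$ vertices, $E$ edges and nonnegative weights, in time $O((N+E)\delta^{-1}\log\delta^{-1})$.

### 2.1 Generic Algorithm and Path Coloring

The algorithms of [4, 5, 12, 13, 15] build a heavy multigraph, split it into two path collections, and patch the heavier one. We first show how to do the splitting in linear time.

A coloring of the edges with two colors is *proper* if edges with a common head, or with a common tail, have different colors. It is a *path coloring* if in addition no directed cycle is monochromatic. We write $\bar\alpha$ for the color other than $\alpha$.

A multigraph is *thin* if it has no loops, all indegrees and outdegrees are at most 2, and all total degrees are at most 3. A 2-cycle is *passable* if one of its vertices has a third edge entering it and the other has a third edge leaving it.

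**Lemma 1** *(Linear Time Path Coloring) A thin multigraph with no passable 2-cycle has a path coloring, and one can be found in linear time.*

The existence follows from the coloring lemmas of [4, 12, 13]. Paluch [15] reports cubic time for the general procedure and gives a linear one that relies on 0/1 weights. Joining edges that are to receive the same color, as we do below, also appears there.

**Proof:** We simplify the multigraph by local operations. After each operation, a path coloring of the result lifts to one of the previous multigraph.

*Removing 2-cycles.* The third edges of a non-passable 2-cycle all enter it or all leave it. Contract it to a single vertex, as in [13]. This vertex is a sink or a source, so no new cycle arises.

To lift a coloring, note that the third edges, if there are two, have different colors. We can therefore give the edges of the 2-cycle different colors and keep the coloring proper. No other cycle meets its vertices.

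Once all 2-cycles are gone, give every vertex of indegree 1 and outdegree 1 an extra entering edge from a new source. Each vertex is now a *terminal* (a source or a sink), a *join* (indegree 2, outdegree 1), or a *fork* (indegree 1, outdegree 2). We maintain this property and the absence of 2-cycles.

*Splicing.* Let $(h,h')$ be an edge between two joins, and let $(y,h')$ and $(h',y')$ be the other edges at $h'$. The vertices $h,y,y'$ are distinct. To *splice* at $(h,h')$, delete $h'$ and add the edge $(y,y')$. Then $h$ becomes a sink and all other degrees are unchanged.

To lift a coloring, give $(y,h')$ and $(h',y')$ the color of $(y,y')$, and give $(h,h')$ the other color. The result is proper. The edge $(h,h')$ is on no monochromatic cycle, and any other monochromatic cycle would yield one in the smaller multigraph.

A splice creates a 2-cycle only if $(y',y)$ is an edge. If $y$ and $y'$ are both joins or both forks, this 2-cycle is not passable and we contract it.

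Otherwise $y,h',y'$ form a triangle with two joins and one fork. Write it as $t\to h_1\to h_2\to t$, where $t$ is the fork. In this case we splice at $(h_1,h_2)$ instead. Let $h_3$ be the tail of the other edge entering $h_2$. This splice adds $(h_3,t)$, so it creates a passable 2-cycle only if $(t,h_3)$ is an edge and $h_3$ is a join. A non-passable one is contracted as before.

In that last situation we do not splice at all. No edge leaves $\{t,h_1,h_2,h_3\}$, and exactly two edges enter it, at $h_1$ and at $h_3$. Contract the four vertices to a sink. To lift a coloring, let the entering edges have colors $\alpha$ at $h_1$ and $\bar\alpha$ at $h_3$. Give color $\alpha$ to $(t,h_3)$ and $(h_1,h_2)$, color $\bar\alpha$ to $(t,h_1)$ and $(h_3,h_2)$, and either color to $(h_2,t)$. This is proper, and both triangles contain both colors.

Edges between two forks are handled in the same way with all directions reversed. Each operation takes constant time, creates a constant number of edges, and lowers the number of non-terminals. With a list of pending edges, the whole process takes linear time.

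*Coloring what is left.* Every cycle now alternates between joins and forks. Compute any proper coloring. This takes linear time, because it amounts to coloring the edges of a bipartite graph of maximum degree 2.

Call an edge from a join to a fork a *link*. A link shares neither its head nor its tail with another edge, so it may be recolored freely. For a color $\alpha$, an *$\alpha$-circuit* is a cycle whose non-link edges all have color $\alpha$. By properness, the $\alpha$-circuits are disjoint and can be listed in linear time.

Each circuit contains at least two links, since there are no 2-cycles. Each link is on at most two circuits. Let every circuit select two of its links. In the bipartite graph of selections, circuits have degree 2 and links have degree at most 2. Walking along its paths and cycles, we can thus assign distinct links to all circuits. Give the link assigned to each $\alpha$-circuit the color $\bar\alpha$. No monochromatic cycle remains. □

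### 2.2 A Matching Problem for the Cover and Algorithm Outline

Suppose we are given a matching $M$, a *tax rate* $\tau\in[0,1]$, and a *penalty* $\pi(e)\ge0$ for every edge. We construct an undirected graph in the manner of [15, 17].

AUXILIARY GRAPH

* Every vertex $v$ has an out-port $v^+$ and an in-port $v^-$.
* Every edge $e=(u,v)$ with $\{u,v\}\notin M$ and $w(e)>\pi(e)$ gives an edge $u^+v^-$ of weight $w(e)-\pi(e)$.
* Every pair $\{u,v\}\in M$, with heavy edge $(u,v)$, gives two new nodes $u^\circ,v^\circ$ and five edges. The edge $u^\circ v^\circ$ weighs $2a+(1-\tau)a$. The edges $u^\circ u^+$ and $v^\circ v^-$ weigh $2a$. The edges $u^\circ u^-$ and $v^\circ v^+$ weigh $a+b$.

Compute an approximate matching in this graph. If $u^\circ$ or $v^\circ$ is unmatched, match them to each other instead, which does not lower the weight. Each pair of $M$ is then in one of five states. It contributes $2a$ plus the *value* of its state.

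| State | Ports taken | Edges placed | Value |
|---|---|---|---|
| free | none | $(u,v)$ | $(1-\tau)a$ |
| heavy | $u^+,v^-$ | $(u,v)$ twice | $2a$ |
| light | $v^+,u^-$ | $(v,u)$ twice | $2b$ |
| tails | $u^+,v^+$ | $(u,v),(v,u)$ | $a+b$ |
| heads | $u^-,v^-$ | $(u,v),(v,u)$ | $a+b$ |

Let $C$ be the set of input edges $(u,v)$ for which $u^+v^-$ is matched. Let $H$ consist of $C$ and the edges placed according to the table. Then $H$ is thin. Let $M_0\subseteq M$ be the set of free pairs. The auxiliary matching weighs $2a(M)+W$, where

$$W=w(H)-\pi(C)-\tau\,a(M_0).$$

Put $\ell_P=\max\{b_P,\,(1-\tau)a_P-b_P\}$. Define $c_P$ to be $a_P$ if $T$ contains the heavy edge of $P$, $\ell_P$ if $T$ contains the light edge, and $(1-\tau)a_P$ otherwise. Let $T'$ be the set of edges of $T$ whose pair is not in $M$.

**Lemma 2** $\;W\ge w(T)+c(M)-\pi(T')-4\delta\,opt.$

**Proof:** We exhibit a matching in the auxiliary graph. Take the edges of $T'$ with $w>\pi$. For $P\in M$, use the heavy state if $T$ contains the heavy edge of $P$. If $T$ contains the light edge, use the better of the light and free states. Otherwise use the free state.

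No port is used twice, since $T$ is a path collection. The value of the state of $P$ is $c_P$ plus the weight of the edge of $T$ on $P$, if there is one. So this matching weighs at least $2a(M)+w(T)+c(M)-\pi(T')$. It weighs at most $w(T)+3a(M)\le4\,opt$, by (1). The approximate matching therefore falls short of it by at most $4\delta\,opt$. □

The algorithm keeps one number $\xi_P\in[0,1]$ for each pair. Informally, $\xi_P$ is the importance currently given to the possibility that $T$ uses the light edge of $P$.

MAX TSP ALGORITHM

**Step 1.** Set $\tau=1/9$ and $\xi_P=0$ for all pairs. Perform Steps 2–6 for $k=\delta^{-2}$ rounds.

**Step 2.** From $\xi$, compute a *price* $z_P$ for each pair and the penalties $\pi$ (Section 2.4).

**Step 3.** Find an approximate matching $M$ for the weights $z$.

**Step 4.** Construct $H$ from $M$, $\tau$ and $\pi$.

**Step 5.** Transform $H$ into two path collections (Section 2.3).

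**Step 6.** Update $\xi$ (Section 2.4).

**Step 7.** After the last round, patch the heaviest of the $2k$ collections into a tour.

### 2.3 Transformation into Two Path Collections

The 2-cycles placed in the states tails and heads are not passable. Any other 2-cycle of $H$ lies in $C$ and uses all four ports of its vertices. Its third edges therefore come from free pairs.

It follows that the passable 2-cycles arrange themselves into maximal sequences

$$f_0,\;P_1,\;f_1,\;\dots,\;P_j,\;f_j\qquad(j\ge1),$$

which we call *chains*, after [13]. Here $P_i=\{u_i,v_i\}$ carries a 2-cycle of $C$, and each $f_i$ is the heavy edge of a free pair. The edge $f_{i-1}$ enters $u_i$ and $f_i$ leaves $v_i$. We call $(u_i,v_i)$ a *forward* edge and $(v_i,u_i)$ a *back* edge. Distinct chains are vertex-disjoint. There are three kinds.

* A chain is *closed* if $f_j=f_0$. Then $j\ge2$, because $P_1\notin M$.
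* Otherwise let $x$ be the tail of $f_0$ and $y$ the head of $f_j$. The chain is *returning* if $(y,x)\in C$.
* All other chains are *plain*.

**Lemma 3** *In $O(n)$ time one can find two path collections whose total weight is at least $w(H)$ minus the following losses, summed over all chains:*

1. *$\sum_{i=1}^j a_{P_i}-\sum_{i=1}^j w(f_i)$ for a closed chain;*
2. *nothing for a plain chain;*
3. *$\frac12\min\{w(f_0),\,w(f_j),\,\sum_{i=1}^j\Delta_{P_i}\}$ for a returning chain.*

We prove this by reducing every chain, coloring the result by Lemma 1, and lifting the coloring. Throughout, $B$ denotes the set of back edges of the chain at hand.

#### 2.3.1 Removing closed chains

A closed chain is a connected component of $H$, so we treat it separately. Let $Q$ be the cycle formed by the $f_i$ and the forward edges, and let $e$ be a lightest forward edge. Put $Q-e$ in both collections. The loss is

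$$w(Q)+w(B)-2\bigl(w(Q)-w(e)\bigr)\;\le\; w(B)-\sum_{i=1}^j w(f_i),$$

since there are at least two forward edges. Also $w(B)\le\sum_i a_{P_i}$, which gives the first bound.

#### 2.3.2 Removing plain chains

Replace the chain by a single edge $(x,y)$. This creates no 2-cycle. Indeed, $(y,x)\notin C$, and $f_j$ is the only edge at $y$ outside $C$.

To lift a coloring, give the color of $(x,y)$ to the $f_i$ and the forward edges, and give the other color to $B$. Nothing is lost.

#### 2.3.3 Removing returning chains

Write $g=(y,x)$, and let $\mu$ be the minimum in part 3 of the lemma. We have $(x,y)\notin C$, since otherwise $\{x,y\}$ would carry a passable 2-cycle and the chain would be closed.

If $w(g)\le\mu/2$, delete $g$ and treat the chain as plain.

Otherwise let $Q$ be the cycle formed by $g$, the $f_i$ and the forward edges. At most two edges of $H$ connect $Q$ to other vertices: one entering $y$ and one leaving $x$. Contract the vertices of $Q$ to a single vertex.

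To lift a coloring, let $\alpha$ be the color of the entering edge and $\beta$ that of the leaving edge. If an edge is missing, choose its color so that $\alpha=\beta$.

If $\alpha=\beta$, give color $\alpha$ to $B+g$ and color $\bar\alpha$ to $Q-g$. Color $\alpha$ passes through $y$ and $x$ just as it passed through the contracted vertex. Nothing is lost.

If $\alpha\ne\beta$, color $\alpha$ never leaves the vertex set of $Q$ and color $\beta$ never enters it. We may thus use any two path collections on these vertices, provided that the first has no edge entering $y$ and the second has no edge leaving $x$. We take the best of the following three choices. The loss is measured against $w(Q)+w(B)$.

| Color $\alpha$ | Color $\beta$ | Loss |
|---|---|---|
| $B+g$ | $Q-f_0$ | $w(f_0)-w(g)$ |
| $Q-f_j$ | $B+g$ | $w(f_j)-w(g)$ |
| $Q-f_j$ | $Q-f_0$ | at most $\sum_i\Delta_{P_i}-w(g)$ |

In the last row the exact loss is $w(B)-w(Q)+w(f_0)+w(f_j)$, and each back edge outweighs its forward edge by at most $\Delta_{P_i}$. The best choice loses at most $\mu-w(g)<\mu/2$.

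**Proof of Lemma 3:** Reduce all chains as described. The resulting multigraph is thin. Each of its 2-cycles either was non-passable in $H$ and remains so, or contains a contracted vertex, which has no third edge. Lemma 1 therefore applies. Lifting the coloring creates no monochromatic cycle and incurs only the stated losses. Since $H$ has $O(n)$ edges, all of this takes $O(n)$ time. □

#### 2.3.4 Paying for the losses

The tax and the penalties are chosen to cover these losses. Let $z^*$ be the largest price of a matching.

**Lemma 4** *Let $\tau=1/9$. Suppose that every pair has $0\le z_P\le\frac89a_P$, and that the penalties of its two edges add up to*

$$K_P=\max\left\{\tfrac5{18}\Delta_P,\;a_P-\tfrac54z_P\right\}.$$

*Then the collections of Lemma 3 have total weight at least $W-\frac54(z^*-z(M))$.*

**Proof:** Each 2-cycle $P_i$ of a chain contributes $K_{P_i}$ to $\pi(C)$, and each $f_i$ contributes $w(f_i)/9$ to $\tau a(M_0)$. We compare the loss of the chain with these contributions.

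For a returning chain, bound the minimum by the average with coefficients $\frac29,\frac29,\frac59$. The loss is then at most

$$\tfrac19w(f_0)+\tfrac19w(f_j)+\tfrac5{18}\sum_i\Delta_{P_i},$$

which the contributions cover.

For a closed chain, put $F=\sum_{i=1}^jw(f_i)$. Exchanging the pairs of the $f_i$ for the pairs $P_i$ turns $M$ into another matching. Let $\sigma$ be the resulting increase in price, or 0 if the price does not increase. The pairs of the $f_i$ have total price at most $\frac89F$, so $\frac89F\ge\sum_iz_{P_i}-\sigma$. The loss is therefore at most

$$\sum_ia_{P_i}-F=\tfrac19F+\sum_ia_{P_i}-\tfrac{10}9F\;\le\;\tfrac19F+\sum_i\left(a_{P_i}-\tfrac54z_{P_i}\right)+\tfrac54\sigma .$$

The contributions cover everything except $\frac54\sigma$. Closed chains are disjoint, so their exchanges can be made together. Hence the numbers $\sigma$ add up to at most $z^*-z(M)$. □

### 2.4 Balancing the Two Directions

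We now specify Steps 2 and 6 for a single pair $P$. Recall that $\ell=\max\{b,\frac89a-b\}$. Define

$$\bar w=(1-\xi)a+\xi b,\qquad r=\tfrac19\bar w+\xi(\ell-b),\qquad z=\min\left\{\tfrac89a,\;\tfrac89\bar w+2r\right\}.$$

Let $K$ be as in Lemma 4. If $\xi\le\frac12$, the light edge has penalty $\pi_l=K$ and the heavy edge has penalty $\pi_h=0$. If $\xi>\frac12$, then $\pi_h=K$ and $\pi_l=0$.

After Step 3, let $I=1$ if $P\in M$ and $I=0$ otherwise. The *surpluses* of the heavy and the light edge are

$$s_h=\tfrac12z+I(a-z)-(1-I)\pi_h-\tfrac49a,$$

$$s_l=\tfrac12z+I(\ell-z)-(1-I)\pi_l-\tfrac49b.$$

We will see that an edge $e\in T$ contributes $\frac{13}9w(e)$ plus its surplus to the two collections. The algorithm does not know which edge of $P$, if any, belongs to $T$. It therefore keeps both surpluses nearly nonnegative on average.

**Lemma 5** *(Balancing Lemma) For both values of $I$, we have $(1-\xi)s_h+\xi s_l\ge0$.*

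**Proof:** If $I=1$, the left side equals $r+\frac49\bar w-\frac12z$. This is nonnegative by the definition of $z$.

Let $I=0$ and put $\nu=\min\{\xi,1-\xi\}$. We must show that

$$\nu K\le\tfrac12z-\tfrac49\bar w. \tag{2}$$

If $z=\frac89a$, then $K=\frac5{18}\Delta$ and the right side of (2) is $\frac49\xi\Delta$. So (2) holds.

Otherwise $z=\frac89\bar w+2r$, and the right side of (2) is $r$. Scale so that $a=1$. Then $\ell=b$ for $b\ge\frac49$, and $\ell=\frac89-b$ for $b\le\frac49$. We check the two terms of $K$ in turn.

*The term $\frac5{18}\Delta$.* The function $r$ is affine in $\xi$ and nonnegative at $\xi=0$ and $\xi=1$. It is thus enough to check $\xi=\frac12$, that is,

$$\tfrac19(1+b)+(\ell-b)-\tfrac5{18}(1-b)\ge0 .$$

The left side decreases in $b$ up to $b=\frac49$ and increases afterwards. At $b=\frac49$ it equals $\frac1{162}$.

*The term $1-\frac54z$.* We may assume that this term is positive. Put $\theta=1-\xi\ge\nu$. It suffices to show that $\theta(1-\frac54z)\le r$, which is equivalent to

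$$\theta\le\left(1+\tfrac52\theta\right)r+\tfrac{10}9\theta\bar w. \tag{3}$$

For $b\ge\frac49$ the right side is nondecreasing in $b$. For $b\le\frac49$ its derivative in $b$ is

$$\xi\left(-\tfrac{17}9\left(1+\tfrac52\theta\right)+\tfrac{10}9\theta\right)\le0 .$$

So we may take $b=\frac49$. Then $\bar w=(4+5\theta)/9$ and $r=\bar w/9$, and (3) becomes $162\,\theta\le(4+5\theta)(2+25\theta)$. This is $125\theta^2-52\theta+8\ge0$, which holds because the discriminant is negative. □

In Step 6, put $D=(s_l-s_h)/a$. Replace $\xi$ by $\xi-\delta D$, clip the result to $[0,1]$, and round it to the nearest multiple of $\delta^2$.

**Lemma 6** *For every pair, the averages of $s_h$ and of $s_l$ over the $k$ rounds are both at least $-3\delta a$.*

**Proof:** Since $K$ and $\ell$ lie in $[0,a]$, we have $|D|\le2$. Index the rounds by $t$ and fix $\xi^*\in\{0,1\}$. Clipping does not increase the distance to $\xi^*$, and rounding increases its square by at most $\delta^2$. Hence

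$$(\xi_{t+1}-\xi^*)^2\le(\xi_t-\xi^*)^2-2\delta D_t(\xi_t-\xi^*)+5\delta^2 .$$

Summing over the $k=\delta^{-2}$ rounds gives $2\delta\sum_tD_t(\xi_t-\xi^*)\le6$. So the average of $D_t(\xi_t-\xi^*)$ is at most $3\delta$. By Lemma 5, in round $t$,

$$(1-\xi^*)s_h+\xi^*s_l\ge-aD_t(\xi_t-\xi^*).$$

Average over $t$, once with $\xi^*=0$ and once with $\xi^*=1$. □

### 2.5 Putting it all together

**Theorem 1** *For arbitrary nonnegative weights, $0<\varepsilon<1/2$ and $n\ge7/\varepsilon$, the algorithm returns a tour of weight at least $(\frac{13}{18}-\varepsilon)\,opt$. It is deterministic and runs in time $O((n+m)\varepsilon^{-3}\log\varepsilon^{-1})$.*

**Proof:** Consider one round. By (1) we have $z^*\le opt$, so $z^*-z(M)\le\delta\,opt$. The pairs of $T$ split into two matchings, so $z^*\ge z(T)/2$. Therefore

$$z(M)\ge\tfrac12z(T)-\delta\,opt .$$

For $e\in T$, let $P(e)$ be its pair, $I_e$ the indicator of $P(e)\in M$, and $s(e)$ the surplus of $e$. A pair $P\in M$ containing no edge of $T$ has $c_P=\frac89a_P\ge z_P$. It follows that

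$$
\begin{aligned}
c(M)-\pi(T')&\ge z(M)+\sum_{e\in T}\Bigl(I_e\,(c_{P(e)}-z_{P(e)})-(1-I_e)\,\pi(e)\Bigr)\\
&\ge\tfrac49w(T)+\sum_{e\in T}s(e)-\delta\,opt .
\end{aligned}
$$

By Lemmas 2 and 4, the two collections of this round have total weight at least

$$\tfrac{13}9w(T)+\sum_{e\in T}s(e)-\tfrac{25}4\delta\,opt .$$

Now average over the rounds. By Lemma 6, the average of $\sum_{e\in T}s(e)$ is at least $-3\delta\,a(T)\ge-6\delta\,opt$. Since $w(T)\ge(1-\delta)opt$, some round has total weight at least $(\frac{13}9-14\delta)\,opt$. Its heavier collection weighs at least $(\frac{13}{18}-7\delta)\,opt$, and $7\delta\le\varepsilon$.

It remains to bound the time. Radix sorting groups the edges into pairs in $O(n+m)$ time. Each of the $\delta^{-2}$ rounds computes two approximate matchings in graphs of size $O(n+m)$. Its other steps take $O(n+m)$ time, by Lemma 3. All prices, penalties and auxiliary weights are integer multiples of $\delta^2/36$, so they occupy a constant number of words. □

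Taking $\varepsilon=1/450$ gives the guarantee $0.72$ in $O(n+m)$ time.

## 3 Algorithm for graphs with equal or well separated opposite weights

For the following instances a single round suffices, with no tax and no penalties.

**Theorem 2** *Suppose that every pair has $a_P=b_P$ or $a_P\ge3b_P$. For $0<\varepsilon<1/2$ and $n\ge7/\varepsilon$, a tour of weight at least $(\frac34-\varepsilon)\,opt$ can be found deterministically in time $O((n+m)\varepsilon^{-1}\log\varepsilon^{-1})$.*

**Proof:** Obtain $w'$ from $w$ by setting the light weight to zero in every pair with $a_P\ge3b_P$. Find an approximate matching $M$ for the weights $a$. Construct $H$ for the weights $w'$, with $\tau=0$ and $\pi=0$, and apply Lemma 3.

We keep the original $T$ and $opt$. The proof of Lemma 2 still applies, since $w'\le w$. Now $c_P=a_P$ for every pair, and $a(M)\ge a(T)/2-\delta\,opt$. Hence

$$w'(H)\ge w'(T)+\tfrac12a(T)-5\delta\,opt\ge\tfrac32w(T)-5\delta\,opt .$$

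The second inequality holds edge by edge. If the weight of $e\in T$ was set to zero, its pair has $a/2\ge\frac32w(e)$. Otherwise $w'(e)=a=w(e)$.

All edges of $C$ have positive weight under $w'$, so every 2-cycle of $C$ has $\Delta=0$. Returning chains therefore lose nothing. The loss of a closed chain is at most the increase in $a(M)$ under the exchange used in Lemma 4. These losses add up to at most $\delta\,opt$.

The two collections thus weigh at least $\frac32w(T)-6\delta\,opt$ in total. The heavier one weighs at least $(\frac34-4\delta)\,opt$. □

In particular, minimum asymmetric $\{1,2\}$-TSP has a $\frac54+\varepsilon$ approximation, for fixed $\varepsilon$, in time linear in $n$ plus the number of edges of length 1.

## 4 Streaming implementation of the algorithm

The algorithms need the whole input only when they compute approximate matchings. Huang and Su [9] compute such a matching deterministically in an edge stream. For polynomially bounded integer weights they use $\mathrm{poly}(1/\delta)$ passes and $n\cdot\mathrm{poly}(1/\delta,\log n)$ space.

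**Corollary 1** *Suppose that the weights are polynomially bounded integers and that the pairs arrive in arbitrary order, each with both of its weights. Under the hypotheses of Theorems 1 and 2, their guarantees can be achieved deterministically with $\mathrm{poly}(1/\varepsilon)$ passes and $n\cdot\mathrm{poly}(1/\varepsilon,\log n)$ space.*

**Proof:** Store the matchings found in Step 3. The current value of $\xi_P$ depends only on $a_P$, $b_P$ and the earlier rounds in which $P$ was matched. It can therefore be recomputed whenever $P$ arrives, and with it the price and the penalties. So we can stream the graphs of Steps 3 and 4 to the algorithm of [9], after scaling their weights to integers. The multigraph $H$ has $O(n)$ edges and is processed in memory. The algorithm of Theorem 2 is handled in the same way. □

For symmetric weights this gives $3/4-\varepsilon$, compared with $2/3-\varepsilon$ in [2].

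## 5 Conclusion

The main question left open is whether $3/4-\varepsilon$ can be reached in linear time for all weights. By Theorem 2, only pairs whose two weights have a ratio strictly between 1 and 3 stand in the way. In our algorithm they cause losses through closed and returning chains.

The tax is paid by every free pair, and a penalty is placed on every pair with unequal weights, whether or not a chain actually forms there. A charge that depends on the directions of the neighboring matching edges might give a better ratio.
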